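\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\nn}{\mathbf n}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\medskip\noindent$\bullet$ \textbf{#1}}

\begin{document}

\title{Approximate Hierarchical Control of Multidimensional Waves\\ from a Small Patch of a Generic Moving Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stackelberg control of the wave equation in a smooth bounded domain of $\R^n$, $n\ge2$, which moves more slowly than the waves. A Dirichlet actuator on the moving boundary is split into two disjoint parts. The leader has an open space-time set. The rest belongs to a follower, who minimizes a quadratic tracking cost, with boundary norms taken for the Lorentzian area. Suppose that the motion is generic in the sense of Baire and that the domain is strictly convex along light rays. We prove that, at every price of the follower's control, the leader can approximately control the system if and only if the ordinary wave equation is approximately controllable from the part of the actuator that lies in the past of the leader's set. When the two players share the whole boundary, it follows that the leader needs only an arbitrarily small patch for an arbitrarily short time, provided that this time is late enough. The last conclusion also holds without convexity for generic motions close to rest. Genericity cannot be dropped, since the conclusion fails for a ball at rest in $\R^3$.
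\end{abstract}

\section{Introduction}

When two agents with different goals act on one system, each has to reckon with the reaction of the other. In the model of von Stackelberg \cite{S}, the leader announces a control and the follower answers with the control that minimizes its own cost. J.-L. Lions \cite{L1,L2} brought this model to partial differential equations and gave the leader an objective of controllability type.

De Jesus \cite{J} considered Lions' problem for a string with a moving endpoint. The controlled boundary $\Sigma_0$ is cut into disjoint parts, $\Sigma_1$ for the leader and $\Sigma_2$ for the follower, and one asks whether the final states available to the leader are dense. The density proof in \cite{J} is carried out for the variant $\Sigma_1=\Sigma_2=\Sigma_0$, where the adjoint system decouples and Holmgren's theorem applies. For disjoint parts the coupling remains, and with it the basic question: how much of the actuator does the leader need?

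The closest earlier results are the following.

$\bullet$ The paper \cite{J} treats the interval $]0,1+kt[$ with $0<k<1-e^{-1/2}$, and \cite{J2} treats dilating domains of $\R^n$. In both, density is obtained when the two controls act on the same set.

$\bullet$ Oliveira, de Jesus and de Sousa-Neto \cite{O} allow more general motions of the endpoint. The two controls again act on the same set, and the follower's price is large.

$\bullet$ Araruna, Fern\'andez-Cara and da Silva \cite{A1,A2} prove exact Stackelberg--Nash controllability for linear and semilinear waves in fixed domains, under geometric conditions on the leader's region and for large prices.

$\bullet$ For a single control in a moving domain, see Milla Miranda \cite{M} and Shao \cite{Sh}.

In these hierarchical results the leader's set is large enough to control the equation without any follower. We show that, in dimension $n\ge2$ and for a generic motion, far less is needed, because the leader can put the follower's part of the actuator to work.

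Our main result, Theorem \ref{main}, concerns generic smooth motions of speed less than one for which the domain is strictly convex along light rays. Let $\Sigma_1$ be any nonempty open subset of $\Sigma_0$, and let $\Sigma_1^-$ be the part of $\Sigma_0$ inside the backward light cones of the points of $\Sigma_1$. Then, at every price,
\begin{center}
\emph{the leader approximately controls the hierarchical system from $\Sigma_1$ if and only if\\ a single control on $\Sigma_1^-$ approximately controls the wave equation.}
\end{center}
The size of $\Sigma_1$ thus plays no role. For example, let $\Sigma_0$ be the whole boundary and let such a domain lie in $\{|x|<R+kt\}$ with $0\le k<1$. Then every open set $\Sigma_1$ that contains a point with $t>4R/(1-k)^2$ is sufficient (Corollary \ref{cone}). For generic motions close to rest, a late patch suffices in every smooth bounded connected domain, again if the whole boundary is shared (Theorem \ref{rest}). For a ball at rest in $\R^3$ this is false (Proposition \ref{ball}).

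The patch may lie just before the final time, so that the waves emitted from it stay in a tiny ball. This does not contradict finite speed of propagation: the follower knows the leader's control from the start and reacts before it is applied.

The proof rests on a unique continuation property for the adjoint system, which transports zeros backwards in time along light rays. We construct high-frequency approximate solutions of the follower's optimality system and put on the boundary a very small ripple with the same phase. The product of the two oscillations has a non-oscillating part, which acts as a new control at the location of the ripple. The sign in the follower's optimality condition ensures that this part is not zero. A category argument then gives motions that work for all sets $\Sigma_1$ and all prices at once.

Generic uniqueness through perturbation of the domain was used in control theory, for eigenvalue problems, by Lions and Zuazua \cite{LZ} and by Ortega and Zuazua \cite{OZ}. We were also guided by the principle that a non-analytic interface must scatter; see Cakoni and Vogelius \cite{CV} and Salo and Shahgholian \cite{SS}. The tools of geometric optics that we use are classical \cite{D,T}, and the duality framework is that of \cite{L1,J}.

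Section \ref{sec2} sets up the problem and Section \ref{sec3} describes the follower. The main results are stated and proved in Section \ref{sec4}. Section \ref{sec5} identifies the optimal leader, and Section \ref{sec6} lists what remains open.

\section{Problem Formulation}\label{sec2}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$. Put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. A prime denotes $\partial_t$, and we write $\Box=\partial_t^2-\Delta$ and $u[t]=(u(t),u'(t))$.

A \emph{motion} is a map $X\in C^\infty(\overline Q;\R^n)$ such that $|X'|<1$ and each $X(\cdot,t)$ is an embedding of $\overline\Omega$. The set $\mathcal M$ of motions is open in the Fr\'echet space $C^\infty(\overline Q;\R^n)$, so its residual subsets are dense. We put $\Omega_t=X(\Omega,t)$. A hat denotes the image of a set under $(y,t)\mapsto(X(y,t),t)$, so that $\hQ$ is the moving domain and $\hS$ its lateral boundary. We use this map to identify points, subsets and functions on $\Sigma$ and on $\hS$. The curve $t\mapsto(X(y,t),t)$ is the \emph{world line} of $y$.

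Let $\nu$ be the outer unit normal of $\Omega_t$ and let $v=X'\cdot\nu$. For the Minkowski form $\mathsf m=dx^2-dt^2$, the unit normal and the area element of $\hS$ are
\[
\nn=\frac{(\nu,v)}{\sqrt{1-v^2}},\qquad d\hS=\sqrt{1-v^2}\;dS_t\,dt ,
\]
where $dS_t$ is the area element of $\partial\Omega_t$. On a wall at rest these are the usual normal and area.

Fix a nonempty open set $\Gamma_0\subset\Gamma$ whose relative boundary has measure zero. The actuator is $\Sigma_0=\Gamma_0\times]0,T[$. We split it into
\[
\text{a nonempty open set }\Sigma_1\subset\Sigma_0\qquad\text{and}\qquad\Sigma_2=\Sigma_0\setminus\Sigma_1 .
\]
The leader $w_1\in L^2(\hS_1)$ and the follower $w_2\in L^2(\hS_2)$ are extended by zero to $\hS$. The state solves
\begin{equation}\label{state}
\Box u=0\ \text{ in }\hQ,\qquad u=w_1+w_2\ \text{ on }\hS,\qquad u[0]=(u_0,u_1)\in L^2(\Omega_0)\times H^{-1}(\Omega_0).
\end{equation}
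Given $u_2\in L^2(\hQ)$ and a \emph{price} $\sigma>0$, the costs are
\[
J_2(w_1,w_2)=\frac12\iint_{\hQ}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_{\hS_2}w_2^2\,d\hS,\qquad
J(w_1)=\frac12\int_{\hS_1}w_1^2\,d\hS .
\]

\head{Problem 1.} For each $w_1$, find the minimizer $w_2=\mathfrak F(w_1)$ of $J_2(w_1,\cdot)$. As in \cite{J}, we call it the Nash equilibrium.

\head{Problem 2.} Decide when the states $u[T]$ produced by the pairs $(w_1,\mathfrak F(w_1))$ are dense in $L^2(\Omega_T)\times H^{-1}(\Omega_T)$. In that case we say that \emph{the leader approximately controls the system}.

\head{The mixed problem.} We use the following standard facts on the Dirichlet problem with a smooth timelike boundary; see \cite[Section 24.1]{H3}, and \cite{LLT,M} for transposition. The estimates come from two multipliers: the field $Y=(X',1)$, which is timelike and tangent to $\hS$, and an extension of $\nn$. A subscript $t$ on a norm indicates the $L^2$ norm on the part of $\hQ$ or $\hS$ before time $t$.

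\begin{itemize}
\item[(W1)] Given $F\in L^2(\hQ)$ and Cauchy data in $H_0^1\times L^2$ at one time, the problem $\Box\varphi=F$, $\varphi|_{\hS}=0$ has a unique solution of finite energy. It satisfies
$\|\varphi[t]\|_{H^1_0\times L^2}+\|\dn\varphi\|_t\le C(\|\varphi[0]\|_{H^1_0\times L^2}+\|F\|_t)$,
and the same estimate with time reversed.
\item[(W2)] Given $w\in L^2(\hS)$ and $u[0]\in L^2\times H^{-1}$, the problem $\Box u=0$, $u|_{\hS}=w$ has a unique solution by transposition, and
$\|u[t]\|_{L^2\times H^{-1}}\le C(\|u[0]\|_{L^2\times H^{-1}}+\|w\|_t)$.
\item[(W3)] If $w$ is smooth on $\overline\Sigma$ and vanishes near $t=T$, the solution of $\Box P=0$, $P|_{\hS}=w$, $P[T]=0$ is smooth, and $\|\dn P\|_{L^2(\hS)}\le C\|w\|_{H^1(\Sigma)}$.
\item[(W4)] A solution vanishes in an open backward light cone if its initial data, source and boundary data vanish in that cone.
\end{itemize}

Put $\langle u[t],\varphi[t]\rangle=(u(t),\varphi'(t))_{L^2}-\langle u'(t),\varphi(t)\rangle_{H^{-1},H^1_0}$. If $\varphi$ is as in (W1), and $u$ is smooth or as in (W2), Green's formula reads
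\begin{equation}\label{green}
\iint_{\hQ}(u\,\Box\varphi-\varphi\,\Box u)=\langle u[T],\varphi[T]\rangle-\langle u[0],\varphi[0]\rangle-\int_{\hS}u\,\dn\varphi\,d\hS .
\end{equation}

\head{Chords and the past of the leader.} Let $z=(x,t)$ and $z^*=(x^*,t^*)$ be points of $\hS$ with
\begin{equation}\label{null}
t^*-t=|x^*-x|>0 .
\end{equation}
They form a \emph{chord}, written $z\to z^*$, if the open segment between them lies in $\hQ$ and is transversal to $\hS$ at both ends. A motion is \emph{light-convex} if every pair satisfying \eqref{null} is a chord. This is what we mean by strict convexity along light rays. Finally, we define
\begin{equation}\label{past}
\hS_1^-=\big\{(x,t)\in\hS_0:\ t^*-t>|x^*-x|\ \text{ for some }(x^*,t^*)\in\hS_1\big\}.
\end{equation}
This set is open. It contains $\hS_1$, because $\Sigma_1$ is open and world lines are timelike.

\begin{remark}\label{convex}
Let $\Omega$ be convex with positive principal curvatures, and let $k\ge0$ satisfy $k|y|<1$ on $\overline\Omega$. Then every motion sufficiently $C^2$-close to $X(y,t)=(1+kt)y$ is light-convex. Indeed, let $\varrho_0$ be a defining function of $\Omega$ with positive definite Hessian near $\overline\Omega$, and put $\varrho=(1+kt)\varrho_0(x/(1+kt))$. The Hessian of $\varrho$ is nonnegative, and its kernel is spanned by the timelike vector $(ky,1)$. So $\varrho$ has positive second derivative along lightlike lines in a convex neighbourhood of $\overline{\hQ}$. A $C^2$-close motion has a defining function with the same property. On a lightlike segment with ends on the boundary, this function is negative inside and has nonzero derivative at the ends.
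\end{remark}

\section{Nash Equilibrium}\label{sec3}

Let $S:L^2(\hS)\to L^2(\hQ)$ send $w$ to the solution in (W2) with zero initial data. By \eqref{green}, $S^*F=-\dn p$, where $\Box p=F$, $p|_{\hS}=0$ and $p[T]=0$. The functional $J_2(w_1,\cdot)$ is continuous, strictly convex and coercive, and its Euler equation is $\sigma w_2+S^*(u-u_2)=0$ on $\hS_2$. As in \cite{L1,J}, this solves Problem 1.

\begin{thm}\label{nash}
For every motion, every $\sigma>0$ and every $w_1$, there is a unique Nash equilibrium. It is $\mathfrak F(w_1)=\sigma^{-1}\dn p|_{\hS_2}$, where $(u,p)$ is the unique solution of
\begin{equation}\label{opt}
\begin{aligned}
&\Box u=0,\quad \Box p=u-u_2&&\text{in }\hQ,\\
&u=w_1+\sigma^{-1}\one_{\Sigma_2}\dn p,\quad p=0&&\text{on }\hS,\\
&u[0]=(u_0,u_1),\quad p[T]=0 .
\end{aligned}
\end{equation}
\end{thm}

For $u_0=u_1=u_2=0$, we write $\mathcal Aw_1=u[T]$ and denote the range of the bounded operator $\mathcal A$ by $\mathcal R(\Sigma_1)$. For other data the reachable set is a translate of $\mathcal R(\Sigma_1)$. Hence the answer to Problem 2 does not depend on the data.

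\section{On the Approximate Controllability}\label{sec4}

We can now state the results.

\begin{thm}\label{main}
Let $n\ge2$. There is a residual set $\mathcal G\subset\mathcal M$, depending only on $\Omega$, $\Gamma_0$ and $T$, with the following property. For every light-convex $X\in\mathcal G$, every $\sigma>0$ and every nonempty open set $\Sigma_1\subset\Sigma_0$, we have
\[
\overline{\mathcal R(\Sigma_1)}=\overline{\mathcal R(\Sigma_1^-)},
\]
and the following assertions are equivalent:
\begin{itemize}
\item[\rm(a)] the leader approximately controls the system;
\item[\rm(b)] the wave equation in $\hQ$, with one Dirichlet control in $L^2(\hS_1^-)$ and no follower, is approximately controllable at time $T$.
\end{itemize}
The implication {\rm(a)}$\Rightarrow${\rm(b)} holds for every $X\in\mathcal M$.
\end{thm}

\begin{cor}\label{cone}
Let $\Gamma_0=\Gamma$, let $X\in\mathcal G$ be light-convex, and suppose that $\hQ\subset\{|x|<R+kt\}$ with $0\le k<1$. If the open set $\Sigma_1$ contains a point with $t>4R/(1-k)^2$, then the leader approximately controls the system for every $\sigma>0$.
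\end{cor}

By Remark \ref{convex}, the corollary applies to generic small perturbations of the expanding ball $\{|x|<1+kt\}$, for each speed $0\le k<1$ and for $T$ large enough.

\begin{thm}\label{rest}
Suppose either that $\Gamma_0=\Gamma$, or that $\Omega$ is convex with positive principal curvatures. There is $T_*=T_*(\Omega,\Gamma_0)$ with the following property. Let $T>T_*$ and let $X\in\mathcal G$ be sufficiently $C^2$-close to the rest motion $(y,t)\mapsto y$. Then, for every $\sigma>0$ and every open set $\Sigma_1\subset\Sigma_0$ containing a point with $t>T_*$, the leader approximately controls the system.
\end{thm}

\begin{prop}\label{ball}
Let $\Omega$ be the unit ball of $\R^3$, at rest, and let $\Gamma_0=\Gamma$. If $\Sigma_1\subset\Gamma\times I$ for an interval $I$ of length less than $2$, then the leader does not approximately control the system, whatever $T$ and $\sigma$ may be.
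\end{prop}

The central step of the proofs is Proposition \ref{prop}. We prepare it with five lemmas.

\head{The adjoint system.} An \emph{adjoint pair} is a solution $(\varphi,\psi)$, with $\varphi$ as in (W1) and $\psi$ as in (W2), of
\begin{equation}\label{adj}
\Box\varphi=\psi,\ \ \Box\psi=0\ \text{ in }\hQ,\qquad
\varphi=0,\ \ \psi=\sigma^{-1}\one_{\Sigma_0}h\ \text{ on }\hS,\qquad\psi[0]=0,
\end{equation}
where $h=\dn\varphi\in L^2(\hS)$.

\begin{lem}\label{dual}
Let $X\in\mathcal M$ and $\sigma>0$.
\begin{itemize}
\item[\rm(i)] The annihilator of $\mathcal R(\Sigma_1)$ consists of the values $\varphi[T]$ of the adjoint pairs with $h=0$ on $\Sigma_1$. Such a pair is zero if $\varphi[T]=0$.
\item[\rm(ii)] Each $\varphi[0]\in H^1_0\times L^2$ determines exactly one adjoint pair. Let $\varphi^0$ solve $\Box\varphi^0=0$, $\varphi^0|_{\hS}=0$, $\varphi^0[0]=\varphi[0]$. Then $h=0$ on $\Sigma_1^-$ if and only if $\dn\varphi^0=0$ on $\Sigma_1^-$.
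\end{itemize}
\end{lem}

\begin{proof}
(i) Given $f\in H^1_0(\Omega_T)\times L^2(\Omega_T)$, consider
\begin{equation}\label{adj2}
\text{system \eqref{adj} with $\one_{\Sigma_2}$ in place of $\one_{\Sigma_0}$, together with }\varphi[T]=f .
\end{equation}
Let $\varphi_f$ be the free Dirichlet wave with final data $f$. In terms of $w=\psi|_{\hS}\in L^2(\hS_2)$, problem \eqref{adj2} reads $\sigma w+\one_{\Sigma_2}S^*Sw=\one_{\Sigma_2}\dn\varphi_f$. It therefore has a unique solution. Let $(u,p)$ solve \eqref{opt} with $u_0=u_1=u_2=0$. Formula \eqref{green}, applied to $(u,\varphi)$ and to $(\psi,p)$, gives
\[
\iint u\psi=\langle u[T],f\rangle-\int_{\hS_1}w_1h-\frac1\sigma\int_{\hS_2}h\,\dn p,\qquad
\iint u\psi=-\frac1\sigma\int_{\hS_2}h\,\dn p .
\]
Hence
\begin{equation}\label{Astar}
\langle\mathcal Aw_1,f\rangle=\int_{\hS_1}w_1h\,d\hS .
\end{equation}
When $h=0$ on $\Sigma_1$ we have $\one_{\Sigma_2}h=\one_{\Sigma_0}h$, and (i) follows.

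(ii) Put $\Lambda w=\dn q$, where $\Box q=S(\one_{\Sigma_0}w)$, $q|_{\hS}=0$ and $q[0]=0$. System \eqref{adj} is equivalent to $h=\dn\varphi^0+\sigma^{-1}\Lambda h$. By (W1) and (W2),
\[
\|\Lambda w\|_t^2\le C\int_0^t\|w\|_s^2\,ds,\qquad\text{so that}\qquad\|\Lambda^j\|^2\le (CT)^j/j!\,.
\]
Thus $1-\sigma^{-1}\Lambda$ is inverted by its Neumann series. By (W4), $\Lambda$ preserves the closed subspace of functions that vanish on $\Sigma_1^-$. So do $1-\sigma^{-1}\Lambda$ and its inverse.
\end{proof}

We next express \eqref{adj} by means of test functions that do not depend on the motion. From now on functions may be complex valued. Put
\[
\mathcal P=C_c^\infty(\R^n\times]-\infty,T[),\qquad\mathcal H=L^2(\Sigma)\times H^1(\Sigma),
\]
and, for $p\in\mathcal P$,
\begin{align*}
D_{X,\sigma}p&=\big(\Box p-\sigma^{-1}\one_{\Sigma_0}\dn p,\ p\big)\big|_{\hS}\in\mathcal H,\\
E_X(p)&=\sup_{\hQ}|\Box^2p|+\sup_{\Omega_0\times\{0\}}\big(|\Box p|+|\Box p'|\big).
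\end{align*}
For fixed $p$, both are continuous in $(X,\sigma)$, even for the $C^1$ topology on $X$.

Given an adjoint pair, put $g(w)=\int_{\hS}\psi\,\dn P\,d\hS$, with $w$ and $P$ as in (W3). By the Hahn--Banach theorem, $g$ extends to a bounded functional on $H^1(\Sigma)$. Define $\ell\in\mathcal H'$ by
\[
\ell(d_1,d_2)=\int_{\hS}h\,d_1\,d\hS+g(d_2).
\]
Take $w=p|_{\hS}$ and apply \eqref{green} to $(\psi,p-P)$ and to $(\Box p,\varphi)$:
\[
\iint\psi\,\Box p=-\int_{\hS}\psi\,\dn p+g(w),\qquad
\iint(\psi\,\Box p-\varphi\,\Box^2p)=-\langle(\Box p)[0],\varphi[0]\rangle-\int_{\hS}h\,\Box p .
\]
It follows that $\ell(D_{X,\sigma}p)=\iint\varphi\,\Box^2p-\langle(\Box p)[0],\varphi[0]\rangle$. In particular,
\begin{equation}\label{test}
|\ell(D_{X,\sigma}p)|\le C\,E_X(p)\qquad\text{for all }p\in\mathcal P .
\end{equation}

\head{The generic set.} A \emph{task} is a triple $(\mathcal E,\mathbf y,I)$, where $\mathcal E\subset\mathcal H$ is a linear subspace, $\mathbf y\in\mathcal H$, and $I\subset]0,\infty[$ is a compact interval. We call it \emph{feasible at $X$} if there is a constant $C_0$ with the following property. Every neighbourhood of $X$ in $\mathcal M$ contains a sequence $X_N$, converging to $X$ in $C^1$, for which there are $p_{N,\sigma}\in\mathcal P$ and $e_{N,\sigma}\in\mathcal E$ such that the remainders $\mathbf r_{N,\sigma}=D_{X_N,\sigma}p_{N,\sigma}+e_{N,\sigma}-\mathbf y$ satisfy
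\begin{equation}\label{feas}
\|\mathbf r_{N,\sigma}\|\le C_0,\qquad \mathbf r_{N,\sigma}\rightharpoonup0\ \text{ in }\mathcal H,\qquad E_{X_N}(p_{N,\sigma})\to0,
\end{equation}
uniformly for $\sigma\in I$.

\begin{lem}\label{baire}
For each task there is a residual set of motions $X$ with the following property. If the task is feasible at $X$ and $\sigma\in I$, then every $\ell\in\mathcal H'$ that satisfies \eqref{test} and vanishes on $\mathcal E$ also vanishes at $\mathbf y$.
\end{lem}

\begin{proof}
Consider
\[
\Psi(X)=\sup_{\sigma\in I}\ \inf_{p\in\mathcal P,\ e\in\mathcal E}\Big(\|D_{X,\sigma}p+e-\mathbf y\|^2+E_X(p)^2\Big)\le\|\mathbf y\|^2 .
\]
The infimum is upper semicontinuous in $(X,\sigma)$ and $I$ is compact, so $\Psi$ is upper semicontinuous. Its points of continuity therefore form a residual set. Let $X$ be such a point and suppose that the task is feasible at $X$.

Fix $\varepsilon>0$ and $\lambda\in]0,1[$. Take the sequence $X_N$ in a neighbourhood on which $\Psi>\Psi(X)-\varepsilon$. By compactness there are finitely many pairs $(p_i,e_i)$ such that, for each $\sigma\in I$, one of them makes the expression in parentheses less than $\Psi(X)+\varepsilon$ at $X$. At $(X_N,\sigma)$ we use the pair $(1-\lambda)(p_i,e_i)+\lambda(p_{N,\sigma},e_{N,\sigma})$. Its remainder is
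\[
(1-\lambda)(D_{X,\sigma}p_i+e_i-\mathbf y)+\lambda\,\mathbf r_{N,\sigma}+o(1).
\]
The first term ranges over a compact subset of $\mathcal H$, so its scalar product with $\mathbf r_{N,\sigma}$ tends to zero uniformly. Since $E_{X_N}$ is a seminorm, we obtain
\[
\Psi(X)-\varepsilon\le\limsup_N\Psi(X_N)\le(1-\lambda)^2(\Psi(X)+\varepsilon)+\lambda^2C_0^2 .
\]
Letting $\varepsilon\to0$ gives $(2-\lambda)\Psi(X)\le\lambda C_0^2$, and letting $\lambda\to0$ gives $\Psi(X)=0$. Finally,
$|\ell(\mathbf y)|\le\|\ell\|\,\|D_{X,\sigma}p+e-\mathbf y\|+CE_X(p)$ for all $p$ and $e$. Hence $\ell(\mathbf y)=0$.
\end{proof}

Fix a countable base $\mathcal U$ of open subsets of $\Sigma_0$. For each $V\in\mathcal U$, fix a countable set $\mathcal X_V\subset C_c^\infty(V)$ that is dense for the $H^1$ norm. For $U,V\in\mathcal U$, $\chi\in\mathcal X_V$ and $I=[1/M,M]$ with $M=2,3,\dots$, consider the tasks
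\begin{align}
\mathcal E&=L^2(V)\times\{0\},&\mathbf y&=(0,\chi),\tag{A}\\
\mathcal E&=L^2(U)\times C_c^\infty(U),&\mathbf y&=(\chi,0).\tag{B}
\end{align}
\emph{We define $\mathcal G$ as the intersection of the corresponding countably many residual sets.}

To prove feasibility we use the following perturbations. Given $\chi\in C_c^\infty(V)$ and a real function $\theta\in C^\infty(V)$, choose a real $\chi_1\in C_c^\infty(V)$ equal to $1$ on $\supp\chi$. For an integer $K\ge4$, put
\begin{equation}\label{ripple}
X_N=X+\delta\beta W,\qquad\delta=N^{-K},\quad\beta=2\chi_1\cos N\theta,\quad W=\sqrt{1-v^2}\,\nu .
\end{equation}
Here $\chi_1W$, and $\theta$ near $\supp\chi_1$, are extended smoothly to $\overline Q$. We have $X_N\to X$ in $C^{K-1}$. So $X_N$ lies in any prescribed neighbourhood of $X$ if first $K$ and then $N$ are large. We also write $W$ for the space-time vector $(W,0)$. Since $\mathsf m(W,\nn)=1$, the vector $W-\nn$ is tangent to $\hS$. Observe that
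\begin{equation}\label{beat}
\beta e^{iN\theta}=1+e^{2iN\theta}\qquad\text{on }\supp\chi .
\end{equation}

\head{Evanescent waves.} Where $h=0$, three of the four boundary traces of $(\varphi,\psi)$ vanish. The next lemma will give the fourth.

\begin{lem}\label{lemA}
Let $X\in\mathcal M$. Every point of $\Sigma_0$ has a neighbourhood such that all tasks {\rm(A)} with $V$ inside this neighbourhood are feasible at $X$.
\end{lem}

\begin{proof}
The hypersurface $\hS$ is Lorentzian of dimension $n\ge2$. Near the given point there is therefore a real function $\theta$ on $\hS$ whose differential is spacelike, of length $\kappa>0$. Choose local coordinates on $\hS$ and a transversal coordinate $s$, with $s>0$ in $\hQ$ and with $s=0$, $\partial_s=-\dn$ on $\hS$. The equation $\mathsf m(d\Phi,d\Phi)=0$ has a formal solution
\[
\Phi=\theta+i\kappa s+O(s^2),
\]
whose Taylor coefficients are determined recursively because $\kappa\ne0$. Realize it by Borel's lemma. We have
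\[
\Box(e^{iN\Phi}a)=iNe^{iN\Phi}\big(\mathcal T+(iN)^{-1}\Box\big)a+N^2e^{iN\Phi}\,\mathsf m(d\Phi,d\Phi)\,a,
\]
where $\mathcal Ta=-2\mathsf m(d\Phi,da)+(\Box\Phi)a$ and $\mathsf m(d\Phi,d\Phi)=O(s^\infty)$. The hypersurface $\hS$ is noncharacteristic for $\mathcal T$.

For $a\sim\sum N^{-l}a_l$, the equation $(\mathcal T+(iN)^{-1}\Box)^2a=0$ prescribes $\mathcal T^2a_l$ in terms of $a_{l-1}$ and $a_{l-2}$. It can be solved in Taylor series in $s$ with arbitrary Cauchy data. Given $\alpha_0,\alpha_1\in C_c^\infty(V)$, Borel summation thus gives $P_N[\alpha_0,\alpha_1]=e^{iN\Phi}a\in\mathcal P$ with $a=\alpha_0$ and $\dn a=\alpha_1$ on $\hS$. We take its support in a thin collar over a compact subset of $V$. In the part $s\ge-1/N$ of this collar, $|e^{iN\Phi}|\le Ce^{-cN|s|}$. Hence, in that part, $\Box^2P_N=O(N^{-\infty})$ and the derivatives of $P_N$ of order $j$ are $O(N^j)$.

Take $X_N$ as in \eqref{ripple}, and
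\[
p_N=\delta^{-1}P_N[0,\chi]-P_{2N}[\chi,0].
\]
Then $E_{X_N}(p_N)\to0$. On $\hS$, the function $P_N[0,\chi]$ vanishes and its derivative along $W$ is $e^{iN\theta}\chi$. By Taylor's formula and \eqref{beat}, the trace of $p_N$ on the perturbed boundary is
\[
\beta e^{iN\theta}\chi-e^{2iN\theta}\chi+O(\delta N^3)=\chi+O(N^{-1})\qquad\text{in }C^1(\Sigma).
\]
The first component of $D_{X_N,\sigma}p_N$ belongs to $L^2(V)$, and we cancel it with $e_{N,\sigma}$. The remainder then tends to zero in norm, so \eqref{feas} holds with $C_0=1$ for large $N$.
\end{proof}

\head{Broken rays.} We parametrize light lines, each carrying a covector, by $(x^0,\xi)\in\R^n\times(\R^n\setminus0)$:
\[
x=x^0-t\,\xi/|\xi|,\qquad\text{with covector }\ \xi\cdot dx+|\xi|\,dt .
\]
To a line that crosses $\hS$ transversally at $z$ we associate $(z,\eta)\in T^*\hS$, where $\eta$ is the restriction of its covector. Substituting for $x$ gives $\xi\cdot dx+|\xi|\,dt=\xi\cdot dx^0$, so this correspondence is a local symplectic diffeomorphism. Let $\mathcal S\subset T^*\hS$ be its image, which is open. Each point of $\mathcal S$ comes from exactly two lines. The \emph{incident} line lies in $\hQ$ just before $z$, and the \emph{reflected} line lies in $\hQ$ just after $z$.

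Follow the incident line backwards until it leaves $\hQ$. If it does so transversally through $\hS$, we obtain a new point $\mathfrak b(z,\eta)\in\mathcal S$. We call $(z,\eta)$ \emph{regular} if the backward broken ray reaches $\Omega_0\times\{0\}$ after finitely many transversal reflections, none of them on $\partial\Gamma_0\times]0,T[$. The next proof adapts the usual recurrence argument for billiards.

\begin{lem}\label{regular}
Almost every point of $\mathcal S$ is regular.
\end{lem}

\begin{proof}
The map $\mathfrak b$ is defined on an open set, is injective and preserves the symplectic volume. The lines tangent to $\hS$, and those meeting $\partial\Omega_0\times\{0\}$, are smooth images of manifolds of dimension $2n-1$. They form null sets, and so do the covectors over $\partial\Gamma_0\times]0,T[$. Hence almost no backward ray meets any of these sets. It remains to treat the set $\mathcal S_\infty$ on which all iterates of $\mathfrak b$ are defined.

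Along a ray, the value $\omega=\xi\cdot X'+|\xi|$ of the covector on the field $Y$ is comparable to $|\xi|$. It satisfies $|d\omega/dt|\le C\omega$, and it is continuous at reflections because $Y$ is tangent to $\hS$. So it changes at most by a fixed factor. For each $M$, the set
\[
\mathcal B=\bigcup_{j\ge0}\mathfrak b^j\big(\mathcal S_\infty\cap\{\omega<M\}\big)
\]
therefore has finite volume. Its subset $\mathfrak b\mathcal B$ has the same volume, so $\int_{\mathcal B}t\circ\mathfrak b=\int_{\mathcal B}t$. Since $t\circ\mathfrak b<t$, the set $\mathcal B$ is null.
\end{proof}

\begin{lem}\label{lemB}
Let $X\in\mathcal M$ and let $(z,\eta)$ be regular, with $z\in\hS_0$. Suppose that its reflected line gives a chord $z\to z^*$ with $z^*\in U\in\mathcal U$. Then $z$ has a neighbourhood such that all tasks {\rm(B)} with this $U$, and with $V$ inside this neighbourhood, are feasible at $X$.
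\end{lem}

\begin{proof}
\emph{Step 1: a family of rays.} Denote the vertices of the broken ray, in order of increasing time, by
\[
z_0\in\Omega_0\times\{0\},\quad z_1,\ \dots,\ z_m=z,\quad z_{m+1}=z^* .
\]
The reflection law identifies symplectically neighbourhoods of its $m+1$ lines and of its $m$ covectors over $z_1,\dots,z_m$. Any finite collection of Lagrangian subspaces has a common Lagrangian complement. We can therefore embed the ray in a Lagrangian family of broken rays with two properties:
\begin{itemize}
\item on the segment from $z_j$ to $z_{j+1}$, $0\le j\le m$, the family is a graph $x^0=\nabla H_j(\xi)$;
\item for $1\le j\le m$, the $j$-th reflection point is a local diffeomorphism from the family to $\hS$.
\end{itemize}
We shrink the family when necessary, independently of $\sigma$ and $\chi$. Its $m$-th reflection points form the neighbourhood in the statement.

\emph{Step 2: beams.} For $0\le j\le m$, put
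\[
p_j=\frac{N^{n/2}}{iN}\int e^{iN(x\cdot\xi+t|\xi|-H_j(\xi))}\Big(A_j(\xi)+\frac{t\,B_j(\xi)}{2|\xi|}\Big)\,d\xi .
\]
The amplitudes $A_j$ and $B_j$ are compactly supported in the family and have asymptotic expansions in powers of $N^{-1}$. We have exactly
\[
\Box p_j=N^{n/2}\int e^{iN(x\cdot\xi+t|\xi|-H_j(\xi))}B_j(\xi)\,d\xi,\qquad\Box^2p_j=0 .
\]
The phase is stationary only on the lines of the family. Away from them, $p_j=O(N^{-\infty})$ with all derivatives.

Choose cutoffs $\zeta_j\in\mathcal P$, equal to $1$ near the segment $[z_j,z_{j+1}]$ and supported close to it. Short prolongations of this segment lie outside $\overline{\hQ}$. So, if the family is small, its $j$-th lines avoid $\supp d\zeta_j\cap\overline{\hQ}$, and they meet $\supp\zeta_j\cap\hS$ only near the ends of the segment. Put $p=\sum\zeta_jp_j$ and take $B_0=0$. Then, in a fixed neighbourhood of $\overline{\hQ}$,
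\begin{equation}\label{small}
\Box^2p=O(N^{-\infty}),\qquad\text{and}\qquad\Box p=O(N^{-\infty})\ \text{ near }t=0,
\end{equation}
with all derivatives. The boundary traces of $p$ are $O(N^{-\infty})$ except near $z_1,\dots,z_{m+1}$.

\emph{Step 3: reflections.} Let $1\le j\le m$. The Hessian in $\xi$ of the phase of a beam is minus the Jacobian matrix of $\xi\mapsto\nabla H(\xi)-t\xi/|\xi|$. By transversality and the second property in Step 1, it is invertible near $z_j$ for both $p_{j-1}$ and $p_j$. Stationary phase \cite[Section 7.7]{H1} gives there, up to $O(N^{-\infty})$,
\[
p=\frac1{iN}\big(e^{iN\Phi_-}a_-+e^{iN\Phi_+}a_+\big),\qquad
\Box p=e^{iN\Phi_-}b_-+e^{iN\Phi_+}b_+ .
\]
The signs $-$ and $+$ refer to $p_{j-1}$ and $p_j$. For each beam, $d\Phi=\xi\cdot dx+|\xi|\,dt$ at the critical point $\xi$, and the leading amplitudes are
\begin{equation}\label{lead}
a=\mu\Big(A+\frac{tB}{2|\xi|}\Big),\qquad b=\mu B,
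\end{equation}
with one smooth nonvanishing factor $\mu$. The lower order terms are obtained from $A$ and $B$ by differential operators.

The phases $\Phi_\pm$ have the same tangential differential on $\hS$. Adding constants to $H_1,\dots,H_m$ successively, we arrange that $\Phi_-=\Phi_+$ on $\hS$ near each $z_j$. A line with direction $L=(-\xi/|\xi|,1)$ has $\dn\Phi=-|\xi|\,\mathsf m(L,\nn)$. Hence $\dn\Phi_\pm=\pm\kappa$ with $\kappa>0$.

By regularity, $\one_{\Sigma_0}$ equals a constant $\epsilon_j\in\{0,1\}$ near $z_j$. The condition $D_{X,\sigma}p=0$ there reads
\begin{equation}\label{refl}
a_-+a_+=0,\qquad
b_-+b_+=\frac{\epsilon_j}{\sigma}\Big(\kappa(a_+-a_-)+\frac1{iN}\dn(a_-+a_+)\Big).
\end{equation}
The map \eqref{lead} from $(A,B)$ to $(a,b)|_{\hS}$ is invertible. So \eqref{refl} determines $(A_j,B_j)$ from $(A_{j-1},B_{j-1})$, order by order, without enlarging the set of rays that carries the amplitudes. We start from a function $A_0$ independent of $N$ and use Borel summation. Then $D_{X,\sigma}p=O(N^{-\infty})$, with all tangential derivatives, near $z_1,\dots,z_m$. The coefficients depend smoothly on $\sigma$, so all estimates are uniform for $\sigma\in I$.

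From now on $a_\pm$ and $b_\pm$ denote leading terms. On each ray they are proportional to the value of $A_0$ on that ray. We claim that, if this value is not zero, then
\[
A_j+\frac{tB_j}{2|\xi|}\ne0\qquad\text{and}\qquad r:=B_j\Big(A_j+\frac{tB_j}{2|\xi|}\Big)^{-1}\ge0
\]
at leading order along the whole ray. On the first segment $r=0$. At a reflection, $r_\pm=b_\pm/a_\pm$, and \eqref{refl} gives
\[
a_+=-a_-,\qquad r_+=r_-+2\epsilon_j\kappa/\sigma .
\]
Along the next segment, which starts at time $t_j$, the quantity $A_j+tB_j/(2|\xi|)$ is multiplied by $1+(t-t_j)r_+/(2|\xi|)\ge1$, while $B_j$ is constant. This proves the claim.

At the last reflection $\epsilon_m=1$. On such a ray we therefore have
\begin{equation}\label{positive}
c:=b_-+\frac\kappa\sigma a_-=a_-\Big(r_-+\frac\kappa\sigma\Big)\ne0 .
\end{equation}
Thus $c$ is the product of $A_0$ and a smooth nonvanishing function. We choose $A_0$, depending smoothly on $\sigma$, so that
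\begin{equation}\label{choice}
-2i\kappa c=\chi\qquad\text{on $\hS$ near }z .
\end{equation}

\emph{Step 4: the ripple.} Let $\theta$ be the common value of $\Phi_\pm$ on $\hS$ near $z$. It does not depend on $\sigma$, and $d\theta\ne0$. Define $X_N$ by \eqref{ripple}. We compute $(d_1,d_2)=D_{X_N,\sigma}p$ on $V$. Near $z$, the derivatives of $p$ of order $j$ are $O(N^{j-1})$, and those of $\Box p$ are $O(N^j)$.

The new normal satisfies $\nn_N-\nn=O(\delta N)$. Both normals have unit length, so $\nn_N-\nn$ is tangent to $\hS$ up to $O(\delta^2N^2)$. The tangential derivatives of $p$ on $\hS$ are $O(N^{-\infty})$. Hence the change of normal contributes only $O(\delta^2N^2)$ to $d_1$, and Taylor's formula gives
\begin{align*}
d_1&=\delta\beta\Big(d(\Box p)(W)-\sigma^{-1}d^2p(W,\nn)\Big)+O(\delta^2N^2)\\
&=i\delta N\beta e^{iN\theta}\sum_\pm d\Phi_\pm(W)\Big(b_\pm\mp\frac\kappa\sigma a_\pm\Big)+O(\delta).
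\end{align*}
By \eqref{refl}, the last parenthesis equals $c$ for the sign $-$ and $-c$ for the sign $+$. Moreover $d\Phi_+(W)-d\Phi_-(W)=2\kappa$, because $W-\nn$ is tangent. The sum is therefore $-2\kappa c$. By \eqref{choice} and \eqref{beat},
\[
\frac{d_1}{\delta N}=\chi+\chi e^{2iN\theta}+O(N^{-1})\qquad\text{uniformly on }V .
\]
In the same way, $d_2=\delta\beta\,\dn p+O(\delta^2N^2)$ in $C^1$, which gives
\[
\frac{d_2}{\delta N}=-\frac{2\kappa a_-}{N}\,e^{2iN\theta}+O(N^{-1})\qquad\text{in }C^1(V).
\]

Take $p_{N,\sigma}=p/(\delta N)$. By \eqref{small}, $E_{X_N}(p_{N,\sigma})\to0$. Outside $V$ the boundary has not moved, and the traces are $O(N^{-\infty})$ except in a compact neighbourhood of $z^*$ contained in $U$. There we cancel them with $e_{N,\sigma}\in\mathcal E$. What remains is
\[
\mathbf r_{N,\sigma}=\big(\chi e^{2iN\theta},\ -2N^{-1}\kappa a_-e^{2iN\theta}\big)+o(1)\qquad\text{in }\mathcal H .
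\]
The leading term is bounded independently of $N$, of $K$ and of $\sigma\in I$. It tends weakly to zero, uniformly in $\sigma$, because $d\theta\ne0$. This is \eqref{feas}.
\end{proof}

\head{Propagation of zeros.} We now combine the lemmas. No convexity is needed here.

\begin{prop}\label{prop}
Let $X\in\mathcal G$ and $\sigma>0$. Given an adjoint pair, let $Z$ be the largest open subset of $\hS_0$ on which $h=0$ almost everywhere.
\begin{itemize}
\item[\rm(i)] If $z\in\hS_0$ and $z\to z^*\in Z$, then $z\in Z$.
\item[\rm(ii)] Suppose that $y\in\Gamma_0$ has a neighbourhood $\Gamma'\subset\Gamma_0$ such that all pairs in $\Gamma'\times]0,T[$ satisfying \eqref{null} are chords. If a point of the world line of $y$ belongs to $Z$, then so do all its earlier points with $t>0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The functional $\ell$ of the pair satisfies \eqref{test} and vanishes on $L^2(Z)\times\{0\}$. By Lemmas \ref{baire} and \ref{lemA}, each point of $Z$ lies in some $V\in\mathcal U$, $V\subset Z$, such that $g(\chi)=0$ for all $\chi\in\mathcal X_V$. By density and a partition of unity, $g$ vanishes on $C_c^\infty(Z)$. So $\ell$ vanishes on $L^2(U)\times C_c^\infty(U)$ for every open set $U\subset Z$.

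Let $(z,\eta)\in\mathcal S$ have the given chord as its reflected line. By transversality it has a neighbourhood $\mathcal N\subset\mathcal S$ all of whose points give chords from $\hS_0$ to $Z$. The projection of $\mathcal N$ is a neighbourhood of $z$. By Lemma \ref{regular} and Fubini's theorem, almost every point $\tilde z$ of this neighbourhood carries a regular covector in $\mathcal N$. By Lemmas \ref{baire} and \ref{lemB}, such a point lies in some $V\in\mathcal U$ with $\int h\chi\,d\hS=0$ for all $\chi\in\mathcal X_V$. Hence $\tilde z\in Z$. It follows that $h=0$ almost everywhere near $z$, that is, $z\in Z$.

(ii) Let $z=(x,t)$ and $z^*=(x^*,t^*)\in Z$ lie on the world line, with $0<t<t^*$. By iteration, it suffices to treat the case where $t^*-t$ is below a fixed small number. Consider the double cone
\[
\mathcal C=\{(\tilde x,s):\ |\tilde x-x|\le s-t,\ \ |\tilde x-x^*|\le t^*-s\}.
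\]
The points of $\Gamma$ whose world lines meet $\mathcal C$ form a compact set, which contains $y$ and has diameter $O(t^*-t)$. Since $\dim\Gamma\ge1$, this set has a boundary point $\tilde y$, and $\tilde y\in\Gamma'$. The world line of $\tilde y$ meets $\mathcal C$ at a point $\tilde z$, but it misses the interior of $\mathcal C$. A timelike curve through a point of $\mathcal C$ at which one of the two inequalities is strict enters the interior. So both are equalities at $\tilde z$. Hence $z\to\tilde z\to z^*$, and we apply (i) twice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $X\in\mathcal G$ be light-convex and consider an adjoint pair with $h=0$ on $\Sigma_1$. Let $z\in\hS_1^-$, and let $z^*\in\hS_1$ be as in \eqref{past}. Followed forwards, the world line through $z$ reaches the backward light cone of $z^*$ at a point $\tilde z\in\hS_0$. Either $\tilde z=z^*$ or $\tilde z\to z^*$. Part (i) of Proposition \ref{prop} gives $\tilde z\in Z$, and part (ii) gives $z\in Z$. Therefore, for adjoint pairs,
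\begin{equation}\label{uc}
h=0\ \text{ on }\Sigma_1\qquad\Longleftrightarrow\qquad h=0\ \text{ on }\Sigma_1^- .
\end{equation}
By Lemma \ref{dual}(i), $\mathcal R(\Sigma_1)$ and $\mathcal R(\Sigma_1^-)$ have the same annihilator, and thus the same closure.

For any motion, \eqref{green} shows that (b) holds if and only if no nonzero free Dirichlet wave $\varphi^0$ has $\dn\varphi^0=0$ on $\Sigma_1^-$. By Lemma \ref{dual}(ii), this means that no nonzero adjoint pair has $h=0$ on $\Sigma_1^-$. By Lemma \ref{dual}(i), assertion (a) means that no nonzero adjoint pair has $h=0$ on $\Sigma_1$. Since $\Sigma_1\subset\Sigma_1^-$, (a) always implies (b). The converse follows from \eqref{uc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cone}]
Let $(x^*,t^*)\in\hS_1$ with $t^*>4R/(1-k)^2$. We can choose $\tau>2R/(1-k)$ such that $(1-k)t^*>2R+(1+k)\tau$. If $(x,t)\in\hS$ and $t<\tau$, then $|x^*-x|\le2R+kt+kt^*<t^*-t$. So $\Sigma_1^-$ contains $\Gamma\times]0,\tau[$.

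Let $\varphi^0$ be a free Dirichlet wave with $\dn\varphi^0=0$ on $\Sigma_1^-$. Extended by zero, it solves the wave equation in $\R^n\times]0,\tau[$. Its Radon transform in any direction solves the wave equation in one space variable $s$ and is supported in $|s|\le R+kt$. Every characteristic has points outside this region before time $\tau$, so the transform is zero. Hence $\varphi^0=0$, and (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rest}]
Consider an adjoint pair with $h=0$ on $\Sigma_1$, and let $t^*$ be the time of a point of $\Sigma_1$. Put $d=1+\operatorname{diam}\Omega$. We first show that, for $X\in\mathcal G$ close to rest,
\begin{equation}\label{slab}
h=0\quad\text{on }\Gamma_0\times]0,t^*-c_\Omega[,
\end{equation}
where $c_\Omega$ depends only on $\Omega$. In the convex case this follows from Remark \ref{convex} and \eqref{uc}, with $c_\Omega=d$.

Suppose that $\Gamma_0=\Gamma$. For distinct $y,\tilde y\in\Gamma$, write $y\sim\tilde y$ if the open segment between them lies in $\Omega$ and is transversal to $\Gamma$ at both ends. This relation is symmetric and open. Every $y$ has a partner, by Sard's theorem applied to $\tilde y\mapsto(\tilde y-y)/|\tilde y-y|$. So the classes of the equivalence relation generated by $\sim$ are open and closed in $\Gamma$.

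There is only one class. Otherwise, take a shortest segment from one class to its complement. It is normal to $\Gamma$ at its ends, and its interior misses $\Gamma$. Since $\Omega$ is connected, each component of $\R^n\setminus\overline\Omega$ has connected boundary, by the Jordan--Brouwer theorem. The open segment must therefore lie in $\Omega$. Its ends are then related, which is a contradiction.

Let $y_*\in\Gamma$ be farthest from the origin, so that the principal curvatures at $y_*$ are positive. By compactness, each $y\in\Gamma$ is joined to $y_*$ by a chain of at most $l$ related pairs taken from a fixed compact set of related pairs, with $l$ independent of $y$. For $X$ close to rest, the lightlike segments between the world lines of these pairs are chords, and they last less than $d$. The argument of Remark \ref{convex}, applied in a small ball around $y_*$, shows that $y_*$ satisfies the hypothesis of Proposition \ref{prop}(ii).

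Assume that $t^*>2ld$. Following a chain backwards in time from $\Sigma_1$, and then using Proposition \ref{prop}(ii), we find that $Z$ contains the world line of $y_*$ for $0<t\le t^*-ld$. From any point of $\hS$ with $t<t^*-2ld$, a chain of chords leads forwards to this part of the world line. This proves \eqref{slab} with $c_\Omega=2ld$.

Put $\tau=t^*-c_\Omega$. By \eqref{slab}, $\psi=0$ for $t<\tau$. So $\varphi$ is a free wave for $t<\tau$, with zero Cauchy data on $\Gamma_0\times]0,\tau[$. Holmgren's theorem \cite[Theorem 8.6.5]{H1} gives unique continuation across every timelike hypersurface. For $X$ close to rest, these include all hypersurfaces whose normal speed in the coordinates $(y,t)$ is at most $1/2$. The usual sweeping argument (see \cite{LL}), carried out with speed $1/2$, shows that $\varphi$ vanishes near $t=\tau/2$ as soon as
\[
\tau>4L,\qquad L=\sup_{y\in\Omega}\operatorname{dist}_\Omega(y,\Gamma_0),
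\]
where $\operatorname{dist}_\Omega$ is the distance along paths in $\overline\Omega$. Then $\varphi[0]=0$, and the pair is zero by Lemma \ref{dual}(ii). We may take $T_*=c_\Omega+4L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ball}]
Put $r=|x|$. For smooth functions $F$ and $G$ of one variable, the formulas
\[
r\varphi=F(t+r)-F(t-r)+r\big(G(t+r)+G(t-r)\big),\qquad r\psi=2G'(t-r)-2G'(t+r)
\]
define smooth radial solutions of $\Box\varphi=\psi$, $\Box\psi=0$. With $s=t-1$, the conditions $\varphi=0$ and $\sigma\psi=\partial_r\varphi$ at $r=1$ become
\[
(G+2\sigma G')(s+2)=\big((2\sigma+2)G'-G-2F'\big)(s),\qquad F(s+2)=F(s)-G(s)-G(s+2).
\]
Choose an open interval $I_0\subset]-1,1[$ such that $I_0+1+2\mathbb Z$ misses $I$, and an integer $m>T/2$. On $]-1,1[$, take $G=0$ and $F=(1+2\sigma\partial_s)^m\zeta$ with $0\ne\zeta\in C_c^\infty(I_0)$. By induction on $j\le m$, the recursion has a solution whose restrictions to $]2j-1,2j+1[$ belong to $(1+2\sigma\partial_s)^{m-j}C_c^\infty(I_0+2j)$. We have $\psi[0]=0$ and $\varphi[0]\ne0$, and $h$ vanishes for $t\notin I_0+1+2\mathbb Z$. Lemma \ref{dual}(i) completes the proof.
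\end{proof}

\section{Optimality System for the Leader}\label{sec5}

Once density is known, the optimal leader is found by duality, as in \cite{L1,J}. Fix a target $(u^0,u^1)\in L^2(\Omega_T)\times H^{-1}(\Omega_T)$ and radii $\rho_0,\rho_1>0$. The leader minimizes $J(w_1)$ under the constraints
\begin{equation}\label{target}
\|u(T)-u^0\|_{L^2}\le\rho_0,\qquad\|u'(T)-u^1\|_{H^{-1}}\le\rho_1,
\end{equation}
where $u$ solves \eqref{opt}. Let $\bar u$ be the state that corresponds to $w_1=0$.

\begin{thm}
Suppose that the leader approximately controls the system, as in Corollary \ref{cone} or Theorem \ref{rest}. For $f=(f^0,f^1)\in H_0^1(\Omega_T)\times L^2(\Omega_T)$, let $(\varphi,\psi)$ solve \eqref{adj2}, and put
\[
\Theta(f)=\frac12\int_{\hS_1}(\dn\varphi)^2\,d\hS+\rho_1\|f^0\|_{H^1_0}+\rho_0\|f^1\|_{L^2}-\big\langle(u^0,u^1)-\bar u[T],f\big\rangle .
\]
Then $\Theta$ has a unique minimizer. The unique optimal leader is $w_1=\dn\varphi|_{\hS_1}$, where $\varphi$ corresponds to this minimizer.
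\end{thm}

\begin{proof}
Condition \eqref{target} says that $\mathcal Aw_1$ belongs to a product of closed balls centred at $(u^0,u^1)-\bar u[T]$. By density, the range of $\mathcal A$ meets the interior of this product. So $J$ has a unique minimizer on the nonempty closed convex set of admissible leaders, and the Fenchel--Rockafellar theorem \cite[Chapter III]{ET} applies. By \eqref{Astar}, $\mathcal A^*f=\dn\varphi|_{\hS_1}$, so the dual problem is the minimization of $\Theta$. The theorem gives a dual minimizer $f$ and the relation $w_1=\mathcal A^*f$. Since $\mathcal A^*$ is injective, $\Theta$ is strictly convex and $f$ is unique.
\end{proof}

\section{Conclusions}\label{sec6}

For generic light-convex motions in dimension at least two, the hierarchical problem with disjoint controls has a complete answer. For every open leader set and every price, approximate controllability depends only on the part of the actuator in the past of that set. The leader then achieves everything that finite speed of propagation allows. We end with the limits of the method.

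$\bullet$ The proofs need $n\ge2$, and they perturb the motion of the actuator itself. They do not cover the string of \cite{J} or an actuator held at rest. They also give no test for deciding whether a given motion belongs to $\mathcal G$.

$\bullet$ The controllability obtained is approximate, and the argument gives no bound on the leader's cost in terms of $\rho_0$ and $\rho_1$.

$\bullet$ The Lorentzian area in $J_2$ is used in Step 4 of Lemma \ref{lemB}. Another area element would in general add a term to the coefficient \eqref{positive}, and we have not excluded a cancellation in that case.

$\bullet$ Proposition \ref{prop}(i) holds in every geometry, but chains of chords need not fill the past of $\Sigma_1$ when the boundary has concave parts. A necessary and sufficient condition for such domains remains open.

\end{document}
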